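# Approximating the Wasserstein Distance Between Gaussian Mixtures in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixture models (GMMs) are among the most common models for high-dimensional data, and the Wasserstein distance is a natural way to compare them. This distance has no closed form, and estimating it from samples suffers from the curse of dimensionality. It is therefore usually replaced by the mixture Wasserstein (MW) distance or by a sliced variant. We show that the Wasserstein distance itself admits a randomized polynomial-time approximation scheme. For two arbitrary GMMs on $\mathbb R^d$ with at most $K$ components and 2-Wasserstein distance $\mathrm W$, our algorithm returns a number between $\mathrm W$ and $\max\{(1+\varepsilon)\mathrm W,\varepsilon\sigma\}$ after $d^3(K/\varepsilon)^{\operatorname{poly}(1/\varepsilon)}$ real-number operations. Here $\sigma^2$ is the largest eigenvalue of the component covariances. No assumption on separation, weights, means, or condition numbers is needed. The term $\varepsilon\sigma$ cannot be dropped: we prove that purely multiplicative approximation is NP-hard, even within superpolynomial factors. The algorithm rests on a new entropic formula for $\mathrm W$ whose bias is independent of the dimension. We also show that MW exceeds $\mathrm W$ by at most $2\sigma\sqrt{2\log K}$, which is optimal up to a constant.

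## 1 Introduction

A Gaussian mixture on $\mathbb R^d$ with $K$ components is described by $\mathcal O(Kd^2)$ numbers. For $K=1$, the 2-Wasserstein distance between two such models is given by a matrix formula. No formula is known for $K\ge2$, and the general-purpose methods, which discretize or sample both measures, need a number of points that is exponential in $d$. This difficulty motivated the mixture Wasserstein (MW) distance (Chen et al., 2018; Delon & Desolneux, 2020) and, subsequently, its sliced versions (Piening & Beinert, 2025; Nguyen & Mueller, 2025). These metrics can be computed efficiently, but they may be large for mixtures that are almost equal as distributions. This raises the question of whether the Wasserstein distance between GMMs is really out of reach in high dimensions. We show that, for every fixed accuracy, it can be approximated in time polynomial in both $d$ and $K$. The only exception concerns distances far below the largest standard deviation of a component, and there the problem is NP-hard.

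### 1.1 Related Work

**Surrogate Metrics for Mixtures** Delon and Desolneux (2020, Prop. 6) bound the gap between MW and the Wasserstein distance by the square roots of the averaged covariance traces. This bound is in general of order $\sigma\sqrt d$. Piening and Beinert (2025) introduce three sliced versions of MW and compare them with each other, with MW, and with the sliced Wasserstein distance. On a ball, the sliced Wasserstein distance controls the Wasserstein distance only with a Hölder exponent that deteriorates with $d$ (Carlier et al., 2025; Zighem, 2026). None of these comparisons yields arbitrarily accurate approximations.

**Complexity of High-Dimensional Transport** Empirical measures converge at the rate $n^{-1/d}$ (Weed & Bach, 2019). Gaussian smoothing restores a parametric rate, but with constants exponential in $d$ (Goldfeld & Greenewald, 2020). Semi-discrete transport at high precision is #P-hard (Taşkesen et al., 2023), and Wasserstein barycenters are NP-hard (Altschuler & Boix-Adserà, 2022). Beigi et al. (2025) transport product measures in time polynomial in $d$, at the Knothe–Rosenblatt cost rather than the optimal one. For the total variation distance between mixtures of a fixed number of discrete product measures, an approximation scheme is given by Feng et al. (2026). We know of no earlier algorithm that approximates the Wasserstein distance between general GMMs up to an error $\varepsilon(\mathrm W+\sigma)$ in time polynomial in $d$, even for $K=2$.

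**Entropic Transport and Local Algorithms** For a fixed reversible diffusion, the relation between the Schrödinger problem and optimal transport is well understood (Conforti & Tamanini, 2021; Monsaingeon et al., 2023). The two Ornstein–Uhlenbeck estimates in the proof of Theorem 3.3 are versions of such known bounds. We derive one by the weighted energy method of Davies (1992), and the other by a Gaussian shift, as for log-Harnack inequalities. The new step is to give each pair of components its own tilted diffusion. On the algorithmic side, we use the local greedy matching of Nguyen and Onak (2008), its analysis by Yoshida et al. (2009), and inhomogeneous random graphs (Bollobás et al., 2007). Updating prices along maximal matchings is familiar from auction algorithms (Assadi et al., 2021), and our progress estimate is the standard one for online gradient descent (Zinkevich, 2003).

### 1.2 Contribution

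Let $\sigma^2$ be the largest eigenvalue of all component covariances. Our results are the following.

- We give a randomized polynomial-time approximation scheme for the Wasserstein distance $\mathrm W$ between arbitrary GMMs; see Theorem 4.1. Its output lies between $\mathrm W$ and $\max\{(1+\varepsilon)\mathrm W,\varepsilon\sigma\}$, and its runtime is $d^3(K/\varepsilon)^{\mathcal O(\varepsilon^{-13})}$. This covers, in particular, the Gaussian-smoothed 2-Wasserstein distance between point clouds.

- We prove that a purely multiplicative approximation is NP-hard, already for diagonal covariances; see Theorem 5.1. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time computable metric on GMMs is therefore equivalent to $\mathrm W$ with constants polynomial in $d$ and $K$.

- We express $\mathrm W^2$ as an entropic transport problem with an explicit Gaussian mixture as reference measure. For regularization $\eta$, the bias is at most $2\eta\log K$ in every dimension; see Corollary 3.4. We also replace the traces in the bound of Delon and Desolneux by operator norms times $\log K$; see Theorem 3.2.

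These are complexity results. The exponent in the runtime is far too large for practical use, and we have not optimized it.

### 1.3 Outline

Section 2 fixes the notation and collects known tools. Section 3 contains the dimension-free bounds. In Section 4, we construct and analyze the approximation scheme. Section 5 proves the hardness result, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Wasserstein and Mixture Wasserstein Distance

Let $I$ and $J$ be disjoint sets of *labels*, each of size at most $K$, where $K\ge2$. We consider the probability measures
$$\mu=\sum_{i\in I}\omega_i\mu_i,\qquad \nu=\sum_{j\in J}\omega_j\mu_j,\qquad \mu_h=\mathcal N(m_h,\Sigma_h)\quad(h\in I\cup J)$$
on $\mathbb R^d$. The weights are positive, and the covariances may be singular. We set $\sigma^2:=\max_h\|\Sigma_h\|_{\rm op}$. Denoting sets of transport plans by $\Gamma$, we write
$$\mathrm W^2:=\mathrm W_2^2(\mu,\nu)=\min_{\pi\in\Gamma(\mu,\nu)}\int|x-y|^2\,\mathrm d\pi,\qquad \mathrm{MW}^2:=\min_{p\in\Gamma(\omega_I,\omega_J)}\sum_{i,j}p_{ij}D_{ij}^2,$$
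where $D_{ij}:=\mathrm W_2(\mu_i,\mu_j)$ is known in closed form. Mixing optimal plans between the components shows $\mathrm W\le\mathrm{MW}$. We fix an optimal plan $p^\circ$ and an optimal dual vector $u^\circ\in\mathbb R^{I\cup J}$ for MW, so that
$$u_i^\circ+u_j^\circ\le D_{ij}^2,\quad\text{with equality if }p^\circ_{ij}>0.\tag{1}$$
Given the $D_{ij}$, both can be found with $K^{\mathcal O(1)}$ operations (Orlin, 1993).

Let $\gamma:=\mathcal N(0,\boldsymbol I_d)$ and
$$X_h(z):=m_h+\Sigma_h^{1/2}z,\qquad c_{ij}(z,w):=|X_i(z)-X_j(w)|^2 .$$
The *lifted mixtures* are $\hat\mu:=\sum_i\omega_i\,\delta_i\otimes\gamma$ on $I\times\mathbb R^d$ and $\hat\nu:=\sum_j\omega_j\,\delta_j\otimes\gamma$ on $J\times\mathbb R^d$. The map $(h,z)\mapsto X_h(z)$ pushes them forward to $\mu$ and $\nu$.

### 2.2 Entropy and Gaussian Inequalities

For a probability measure $\pi$ and a finite measure $R$, let $\mathrm{KL}(\pi|R):=\int\log\frac{\mathrm d\pi}{\mathrm dR}\,\mathrm d\pi$, with value $\infty$ unless $\pi\ll R$. We abbreviate $H(\alpha):=\mathrm{KL}(\alpha|\gamma)$. Besides the chain rule, convexity, and data processing, we use three classical facts (see, e.g., Bakry et al., 2014):

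- the entropy inequality $\int F\,\mathrm d\pi\le\mathrm{KL}(\pi|R)+\log\int e^F\,\mathrm dR$;
- Talagrand's inequality $\mathrm W_2^2(\alpha,\gamma)\le2H(\alpha)$;
- Poincaré's inequality: a locally Lipschitz $F$ with $|\nabla F|\in L^2(\gamma)$ belongs to $L^2(\gamma)$, and $\operatorname{Var}_\gamma F\le\int|\nabla F|^2\,\mathrm d\gamma$.

### 2.3 Local Greedy Matchings

Give the edges of a finite multigraph independent uniform priorities. Scanning them in increasing order, and keeping each edge that is disjoint from all edges kept so far, yields a maximal matching. Membership of an edge can be decided recursively: test the adjacent edges of smaller priority in increasing order, answer "no" as soon as one of them answers "yes", and answer "yes" otherwise. The following bound is the theorem of Yoshida et al. on greedy independent sets, applied to the line graph. A short proof of that theorem is given by Dalirrooyfard et al. (2026).

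**Theorem 2.1** (Yoshida et al., 2009)**.** *If all degrees are at most $\Delta$, then the expected number of calls made by this recursion, averaged over the starting edge, is at most $2\Delta$.*

## 3 Dimension-Free Bounds for Gaussian Mixtures

### 3.1 Splitting Plans and Potentials

By the gluing lemma, there are jointly distributed $(\mathbf i,Z)\sim\hat\mu$ and $(\mathbf j,Z')\sim\hat\nu$ such that $(X_{\mathbf i}(Z),X_{\mathbf j}(Z'))$ is an optimal coupling of $\mu$ and $\nu$. Let $p_{ij}$ be the probability of $\{\mathbf i=i,\mathbf j=j\}$. Sums weighted by $p_{ij}$ always run over pairs with $p_{ij}>0$. Conditionally on this event, let $\alpha_{ij}$ and $\beta_{ij}$ be the laws of $Z$ and $Z'$, and let $W_{ij}^2$ be the mean of $c_{ij}(Z,Z')$. Since $p_{ij}\alpha_{ij}\le\omega_i\gamma$ and $p_{ij}\beta_{ij}\le\omega_j\gamma$, we have
$$\sum_{i,j}p_{ij}W_{ij}^2=\mathrm W^2,\qquad H(\alpha_{ij})\le\log\frac{\omega_i}{p_{ij}},\qquad H(\beta_{ij})\le\log\frac{\omega_j}{p_{ij}}.\tag{2}$$
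On the dual side, the optimal potentials fluctuate only moderately within each component.

**Lemma 3.1.** *There are continuous $\varphi_h\in L^2(\gamma)$, $h\in I\cup J$, such that $\varphi_i(z)+\varphi_j(w)\le c_{ij}(z,w)$ for all $i,j,z,w$, and*
$$\sum_h\omega_h\int\varphi_h\,\mathrm d\gamma=\mathrm W^2,\qquad\sum_h\omega_h\operatorname{Var}_\gamma\varphi_h\le8\sigma^2\mathrm W^2 .$$

*Proof.* By the Knott–Smith criterion (Villani, 2003, Thm 2.12), there is a proper, lower semicontinuous, convex $\Phi$ with $X_{\mathbf j}(Z')\in\partial\Phi(X_{\mathbf i}(Z))$ almost surely. Put $\varphi_i:=|X_i|^2-2\Phi\circ X_i$ and $\varphi_j:=|X_j|^2-2\Phi^*\circ X_j$. The Fenchel–Young inequality gives the pointwise bound, with equality almost surely along our coupling.

The convex function $\Phi\circ X_i$ is finite almost everywhere. Hence it is finite everywhere, locally Lipschitz, and differentiable almost everywhere. On $\{\mathbf i=i\}$, the vector $\Sigma_i^{1/2}X_{\mathbf j}(Z')$ is almost surely a subgradient of it at $Z$. Thus
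$$\nabla\varphi_{\mathbf i}(Z)=2\Sigma_{\mathbf i}^{1/2}\big(X_{\mathbf i}(Z)-X_{\mathbf j}(Z')\big)\quad\text{almost surely.}$$
Poincaré's inequality yields $\sum_{i\in I}\omega_i\operatorname{Var}_\gamma\varphi_i\le4\sigma^2\mathrm W^2$, and the same holds for $J$. Integrating the almost sure equality gives the identity for the means. ☐

### 3.2 Comparison with the Mixture Wasserstein Distance

**Theorem 3.2.** *In every dimension,*
$$\mathrm{MW}\le\Big(\sum_{i,j}p_{ij}D_{ij}^2\Big)^{\frac12}\le\mathrm W+\sqrt{2\log K\sum_{i\in I}\omega_i\|\Sigma_i\|_{\rm op}}+\sqrt{2\log K\sum_{j\in J}\omega_j\|\Sigma_j\|_{\rm op}} .$$
*In particular, $0\le\mathrm{MW}-\mathrm W\le2\sigma\sqrt{2\log K}$. The order $\sigma\sqrt{\log K}$ is optimal.*

*Proof.* The triangle inequality and Talagrand's inequality imply
$$D_{ij}\le W_{ij}+\sqrt{2\|\Sigma_i\|_{\rm op}H(\alpha_{ij})}+\sqrt{2\|\Sigma_j\|_{\rm op}H(\beta_{ij})}.\tag{3}$$
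By (2), we have $\sum_jp_{ij}H(\alpha_{ij})\le\omega_i\log K$, and similarly for $\beta_{ij}$. Minkowski's inequality gives the bound.

For the optimality, take $K=4^d$, $\mu=\gamma$, and $\nu=\frac1K\sum_j\mathcal N(m_j,\frac12\boldsymbol I_d)$ with independent $m_j\sim\mathcal N(0,\frac12\boldsymbol I_d)$. A Gaussian integral shows that the expected $\chi^2$-divergence of $\nu$ from $\gamma$ is $(2^d-1)/K$. Since $\mathrm{KL}\le\chi^2$, some choice of means satisfies $\mathrm W^2\le2^{1-d}$. On the other hand, $\sigma=1$ and every $D_{ij}$ is at least $(1-2^{-1/2})\sqrt d$. ☐

### 3.3 An Entropic Formula

The usual entropic regularization has a bias proportional to $d$. We remove this dependence by adapting the reference measure to each pair of components.

Fix $i$, $j$, and $\eta>0$. We rotate $z$ and $w$ separately according to a singular value decomposition of $\Sigma_i^{1/2}\Sigma_j^{1/2}$. This preserves $\gamma$ and gives
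$$c_{ij}(z,w)=|z-w|_C^2+q(z)+q'(w),\qquad |z|_C^2:=z^\top Cz,$$
where $C=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ contains the singular values, and $q,q'$ are explicit polynomials of degree at most two. Let $\rho$ be the diagonal matrix with entries $\rho_r:=e^{-\eta/(8\lambda_r)}$, where $\rho_r:=0$ if $\lambda_r=0$. The kernel $Q(s,\cdot):=\mathcal N(\rho s,\boldsymbol I_d-\rho^2)$ is reversible with respect to $\gamma$. We define
$$R^\circ:=\int Q(s,\cdot)\otimes Q(s,\cdot)\,\mathrm d\gamma(s),\qquad \mathrm dR_{ij}^\eta(z,w):=e^{-(q(z)+q'(w))/\eta}\,\mathrm dR^\circ(z,w).$$
Outside the next proof, $R^\eta_{ij}$ is always rotated back to the original coordinates.

**Theorem 3.3.** *The measure $R_{ij}^\eta$ is a multiple of a nondegenerate Gaussian on $\mathbb R^{2d}$ and has mass at most one. Moreover:*

*(i) If continuous functions satisfy $\varphi(z)+\psi(w)\le c_{ij}(z,w)$ for all $z,w$, then*
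$$\int e^{(\varphi(z)+\psi(w))/\eta}\,\mathrm dR^\eta_{ij}\le1 .$$

*(ii) For jointly distributed $Z\sim\alpha$ and $Z'\sim\beta$ with $H(\alpha),H(\beta)<\infty$, there is $\pi\in\Gamma(\alpha,\beta)$ such that*
$$\mathrm{KL}(\pi|R_{ij}^\eta)\le\eta^{-1}\,\mathbb E\,c_{ij}(Z,Z')+H(\alpha)+H(\beta).$$

*Proof.* (i) The functions $F:=(\varphi-q)/\eta$ and $G:=(\psi-q')/\eta$ satisfy $F(z)+G(w)\le|z-w|_C^2/\eta$. It suffices to bound $\int_{B\times B}e^{F(z)+G(w)}\mathrm dR^\circ$ by one for every closed ball $B$. The case $C=0$ is trivial. Otherwise, let $f$ be the function
$$z\mapsto\max_{w\in B}\big(G(w)-|z-w|_C^2/\eta\big),$$
truncated from below at its minimum over $B$. Then $f$ is bounded and Lipschitz. Define
$$v_t(w):=\inf_z\Big(f(z)+\frac{|z-w|_C^2}{4t}\Big),\qquad v_0:=f.$$
On $B$, we have $F\le-f$ and $G\le v_{\eta/4}$. It remains to prove
$$\int e^{v_{\eta/4}(w)-f(z)}\,\mathrm dR^\circ\le1.\tag{4}$$
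Neither $f$ nor $v_t$ depends on coordinates with $\lambda_r=0$, so we may assume that $C$ is invertible. By uniform approximation, we may also assume that $f$ is smooth with bounded derivatives.

The Hopf–Lax function $v$ is bounded and Lipschitz in $(t,w)$, and it solves $\partial_tv=-|\nabla v|^2_{C^{-1}}$ almost everywhere (Evans, 2010, §3.3). Let $P_t$ be the Ornstein–Uhlenbeck semigroup with generator $\mathcal L:=\sum_r\lambda_r^{-1}(\partial_r^2-z_r\partial_r)$. Then $Q=P_{\eta/8}$, so $R^\circ$ is the joint law of the stationary process at times $0$ and $\eta/4$. Put $h_t:=P_te^{-f}$ and $\mathcal E(t):=\int h_t^2e^{2v_t}\,\mathrm d\gamma$. The function $\mathcal E$ is Lipschitz, and $\mathcal E(0)=1$. For almost every $t$, integration by parts gives
$$\mathcal E'(t)=2\int\big(h_t\,\mathcal Lh_t-h_t^2|\nabla v_t|_{C^{-1}}^2\big)e^{2v_t}\,\mathrm d\gamma=-2\int|\nabla h_t+h_t\nabla v_t|^2_{C^{-1}}\,e^{2v_t}\,\mathrm d\gamma\le0 .$$
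The integral in (4) equals $\int h_{\eta/4}e^{v_{\eta/4}}\mathrm d\gamma\le\mathcal E(\eta/4)^{1/2}\le1$, which proves (i).

Taking $\varphi=\psi=0$ bounds the mass. The density of $R_{ij}^\eta$ is thus an integrable exponential of a quadratic polynomial, and hence a multiple of a Gaussian density.

(ii) Given $(Z,Z')$, draw the noisy midpoint $S\sim Q(\frac{Z+Z'}2,\cdot)$. Write $\gamma Q$ for the symmetric measure $\gamma(\mathrm dz)Q(z,\mathrm ds)$. The chain rule, convexity, and the bound $\rho_r^2/(1-\rho_r^2)\le4\lambda_r/\eta$ yield
$$\mathrm{KL}(\operatorname{law}(Z,S)|\gamma Q)\le H(\alpha)+\mathbb E\sum_r\frac{\rho_r^2(Z_r-Z_r')^2}{8(1-\rho_r^2)}\le H(\alpha)+\frac{\mathbb E|Z-Z'|_C^2}{2\eta}.$$
The same holds for $(Z',S)$ with $H(\beta)$. Define $\pi:=\mathbb E[\operatorname{law}(Z|S)\otimes\operatorname{law}(Z'|S)]\in\Gamma(\alpha,\beta)$. By data processing and the chain rule,
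$$\begin{aligned}\mathrm{KL}(\pi|R^\circ)&\le H(\operatorname{law}S)+\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Z|S)\big|Q(S,\cdot)\big)+\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Z'|S)\big|Q(S,\cdot)\big)\\&=\mathrm{KL}(\operatorname{law}(Z,S)|\gamma Q)+\mathrm{KL}(\operatorname{law}(Z',S)|\gamma Q)-H(\operatorname{law}S)\\&\le H(\alpha)+H(\beta)+\eta^{-1}\mathbb E|Z-Z'|_C^2 .\end{aligned}$$
Adding the finite number $\eta^{-1}(\int q\,\mathrm d\alpha+\int q'\,\mathrm d\beta)$ finishes the proof. ☐

**Corollary 3.4.** *For every $\eta>0$, the measure $R^\eta:=\sum_{i,j}\omega_i\omega_j\,\delta_{(i,j)}\otimes R^\eta_{ij}$ satisfies*
$$\mathrm W^2\le\eta\inf_{\pi\in\Gamma(\hat\mu,\hat\nu)}\mathrm{KL}(\pi|R^\eta)\le\mathrm W^2+2\eta\log K.$$

*Proof.* For the lower bound, apply the entropy inequality to $(\varphi_i(z)+\varphi_j(w))/\eta$ from Lemma 3.1, and use (i). For the upper bound, let $\pi_{ij}\in\Gamma(\alpha_{ij},\beta_{ij})$ be given by (ii). By (2), the plan $\sum p_{ij}\,\delta_{(i,j)}\otimes\pi_{ij}$ has relative entropy at most $\mathrm W^2/\eta+\sum p_{ij}\log(1/p_{ij})\le\mathrm W^2/\eta+2\log K$. ☐

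## 4 The Approximation Scheme

We work in the real-number model. Arithmetic operations, comparisons, square roots, $\exp$, $\log$, and uniform or normal random numbers have unit cost. As is customary for the formula for $D_{ij}$, a singular value decomposition counts as $\mathcal O(d^3)$ operations. We do not analyze rounding errors.

**Theorem 4.1.** *There is a randomized algorithm that, given two GMMs on $\mathbb R^d$ with at most $K$ components and $\varepsilon\in(0,1)$, uses $d^3(K/\varepsilon)^{\mathcal O(\varepsilon^{-13})}$ operations and returns $\widehat{\mathrm W}$ such that, with probability at least $2/3$,*
$$\mathrm W\le\widehat{\mathrm W}\le\max\{(1+\varepsilon)\mathrm W,\ \varepsilon\sigma\}.$$

The idea is as follows. For $\eta\approx\varepsilon\mathrm W^2/\log K$, Corollary 3.4 provides a nearly optimal plan with relative entropy $\mathcal O(\varepsilon^{-1}\log K)$. Polynomially many proposals from the reference measure should therefore contain a suitable partner for a given point. This leads to a matching problem on a huge but sparse random graph, whose value we estimate by exploring small neighborhoods.

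We deduce the theorem from a threshold test. Until the end of this section, $\varepsilon\le10^{-3}$ is the reciprocal of an integer.

**Proposition 4.2.** *Suppose that $\sigma\le1/\varepsilon$. There is a test using $d^3(K/\varepsilon)^{\mathcal O(\varepsilon^{-13})}$ operations that, with probability at least $3/4$, answers "large" if $\mathrm W\ge1$ and "small" if $\mathrm W^2\le1-400\varepsilon$.*

### 4.1 A Sparse Random Graph

Assume $\sigma\le1/\varepsilon$, and set
$$N:=(K/\varepsilon)^{12},\qquad L:=\lceil10\log N\rceil,\qquad\ell_{\max}:=2L\varepsilon^{-9},\qquad\eta_k:=\varepsilon k/L.$$
A pair $(i,j)$ is *near* if $D_{ij}^2\le N$. A *class* is a tuple $t=(i,j,k,\ell)$ with $(i,j)$ near, $k\in\{1,\dots,N\}$, and $\ell\in\{0,\dots,\ell_{\max}\}$. Its *intensity* and *cost* are
$$\Lambda_t:=e^{\ell+L}\,\delta_{(i,j)}\otimes R_{ij}^{\eta_k},\qquad c_t:=\eta_k(\ell+2L).$$
Let $\kappa_t$ be the continuous density of $\Lambda_t$ with respect to $\hat\mu\otimes\hat\nu$.

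The bipartite multigraph $G_n$ has $n$ left and $n$ right vertices. They carry independent *types*, drawn from $\hat\mu$ on the left and from $\hat\nu$ on the right. Given the types, two opposite vertices of types $x$ and $y$ are joined by a Poisson number of edges of class $t$ with mean $\kappa_t(x,y)/n$, independently for all vertex pairs and classes. An edge $e$ has the cost $c_e$ of its class. The graph is never constructed. In the analysis, $n\to\infty$ while the two mixtures and $\varepsilon$ stay fixed.

For a function $F\ge0$ of the class and the endpoint types of an edge,
$$\mathbb E\,\frac1n\sum_eF(e)=\sum_t\int F\,\mathrm d\Lambda_t.\tag{5}$$
If $F$ is bounded and has bounded support, then the $F\kappa_t$ are bounded, and the variance of $\frac1n\sum_eF(e)$ is $\mathcal O(1/n)$.

By Theorem 3.3, the total mass of all intensities is at most $N^3e^{\ell_{\max}+L}$. A vertex is *heavy* if its degree exceeds
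$$\Delta:=\lceil2N^8e^{\ell_{\max}+L}\rceil=N^{\mathcal O(\varepsilon^{-9})}.$$
By (5) and Markov's inequality, with probability at least $1-1/N$,
$$\text{at most }N^{-4}n\text{ vertices are heavy.}\tag{6}$$

For functions on the vertices, let $\langle f,g\rangle:=\frac1n\sum_vf(v)g(v)$, with norm $\|\cdot\|$. Note that $\|1\|=\sqrt2$. A *potential* $(u,f)$ consists of a vector $u\in\mathbb R^{I\cup J}$ and a function $f$ on the vertices. Its *value*, and its *violation* on an edge $e$ joining $v$ and $v'$ with labels $i$ and $j$, are
$$\operatorname{val}(u,f):=\omega\cdot u+\langle f,1\rangle,\qquad\operatorname{viol}_e(u,f):=u_i+u_j+f(v)+f(v')-c_e .$$

### 4.2 Dual and Primal Certificates

If $\mathrm W$ is large, then $G_n$ has an almost feasible potential of large value.

**Lemma 4.3.** *Let $\mathrm W\ge1$. With probability at least $1-1/N-o(1)$, there is a potential $(u^*,f^*)$ with $u_i^*+u_j^*\le D_{ij}^2$ for all $i,j$ and*
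$$|u^*-u^\circ|\le N^2,\qquad\|f^*\|\le\frac3\varepsilon,\qquad\operatorname{val}(u^*,f^*)\ge1-2\varepsilon,\qquad\frac1n\sum_e\operatorname{viol}_e(u^*,f^*)_+\le N^{-4}.$$

*Proof.* Put $\bar\varphi_h:=\varphi_h/\mathrm W^2$ with $\varphi_h$ from Lemma 3.1, and $\bar u_h:=\int\bar\varphi_h\,\mathrm d\gamma$. We still have $\bar\varphi_i(z)+\bar\varphi_j(w)\le c_{ij}(z,w)$. Integration against a lifted optimal plan between $\mu_i$ and $\mu_j$ gives $\bar u_i+\bar u_j\le D_{ij}^2$. Moreover, $\omega\cdot\bar u=1$. On a vertex of type $(h,z)$, let
$$f^*:=\min\{\bar\varphi_h(z)-\bar u_h,\,N\}.$$
With respect to $\hat\mu+\hat\nu$, we have $\int(f^*)^2\le8\varepsilon^{-2}$ and $\int f^*\ge-8\varepsilon^{-2}/N\ge-\varepsilon$. By the law of large numbers, $\|f^*\|\le3/\varepsilon$ and $\langle f^*,1\rangle\ge-2\varepsilon$ with probability $1-o(1)$.

Next, we move $\bar u$ close to $u^\circ$. Let $A_{ij}:=\max\{\bar u_i+\bar u_j,-2N\}$ for near pairs and $A_{ij}:=D_{ij}^2$ otherwise. Then
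$$D_{ij}^2-3N\le A_{ij}\le D_{ij}^2.$$
Starting from $u=\bar u$, we maintain $u_i+u_j\le A_{ij}$ and $\omega\cdot u\ge1$. Sort the numbers $r_i:=u_i-u_i^\circ$, $i\in I$, and $r_j:=u_j^\circ-u_j$, $j\in J$, into one list. Suppose that two consecutive entries differ by more than $3N$. This gap splits the labels into an upper and a lower group.

If $i$ is upper and $j$ is lower, then $u_i^\circ+u_j^\circ<u_i+u_j\le D_{ij}^2$, so $p_{ij}^\circ=0$ by (1). Hence the upper labels in $J$ have at least as much weight as the upper labels in $I$. Now decrease all upper entries by the same amount until the gap equals $3N$. By the weight comparison, $\omega\cdot u$ does not decrease. The sum $u_i+u_j$ increases only if $i$ is lower and $j$ is upper, and then its new value is
$$u_i^\circ+u_j^\circ+r_i-r_j\le D_{ij}^2-3N\le A_{ij}.$$
The other gaps are unchanged. After treating all gaps, the entries lie in an interval of length $6KN$. Adding a common constant to them changes neither the sums $u_i+u_j$ nor $\omega\cdot u$. We thus obtain $u^*$ with $u_i^*+u_j^*\le A_{ij}$, $\omega\cdot u^*\ge1$, and $|u^*-u^\circ|\le6KN\sqrt{2K}\le N^2$.

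Finally, edges only join near pairs. Since $f^*\le N$ and $c_e\ge0$, an edge with endpoint types $(i,z)$ and $(j,w)$ satisfies
$$\operatorname{viol}_e(u^*,f^*)_+\le(\bar\varphi_i(z)+\bar\varphi_j(w)-c_e)_+ .$$
Using $s_+\le\eta_ke^{s/\eta_k}$ and Theorem 3.3(i), the integral of the right-hand side against $\Lambda_t$ is at most $\eta_ke^{\ell+L}e^{-\ell-2L}\le\eta_kN^{-10}$. The sum over all classes is at most $3K^2\varepsilon^{-8}N^{-8}\le N^{-7}$. Equation (5) and Markov's inequality finish the proof. ☐

If $\mathrm W$ is small, then $G_n$ has a cheap, almost perfect fractional matching. Among the pairs with $p_{ij}>0$, we call $(i,j)$ *good* if it is near and $p_{ij}\ge1/N$, and *bad* otherwise.

**Lemma 4.4.** *Let $\mathrm W\le1$. With probability at least $1-1/N-o(1)$, there are edge weights $\xi_e\ge0$, with loads $b(v):=\sum_{e\ni v}\xi_e$, such that:*

*(a) the total weight between the labels $i$ and $j$ is $np_{ij}$ for good pairs and zero otherwise;*

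*(b) $\frac1n\sum_e\xi_ec_e+\sum_{\rm bad}p_{ij}(D_{ij}^2+1)\le\mathrm W^2+14\varepsilon$;*

*(c) $\|b-1\|\le4\varepsilon^4$ and $\|(b-2)_+\|\le N^{-4}$.*

*Proof.* Theorem 3.2 gives $\sum p_{ij}D_{ij}^2\le16K\varepsilon^{-2}$. Therefore,
$$\sum_{\rm bad}p_{ij}\le\frac{K^2+16K\varepsilon^{-2}}N\le\frac{\varepsilon^8}{K^2},\qquad\sum_{\rm bad}p_{ij}\log\frac1{p_{ij}}\le\sum_{\rm bad}\sqrt{p_{ij}}\le\varepsilon^4.$$
By (2), (3), and Minkowski's inequality, $(\sum_{\rm bad}p_{ij}D_{ij}^2)^{1/2}\le(\sum_{\rm bad}p_{ij}W_{ij}^2)^{1/2}+3\varepsilon$. Since $\mathrm W\le1$, this implies
$$\sum_{\rm bad}p_{ij}(D_{ij}^2+1)\le\sum_{\rm bad}p_{ij}W_{ij}^2+7\varepsilon.\tag{7}$$

For a good pair, we have $W_{ij}^2\le1/p_{ij}\le N$. Let $k=k_{ij}:=\max\{1,\lceil W_{ij}^2\rceil\}$. Theorem 3.3(ii) provides $\pi_{ij}\in\Gamma(\alpha_{ij},\beta_{ij})$ with $\mathrm{KL}(\pi_{ij}|R_{ij}^{\eta_k})\le W_{ij}^2/\eta_k+2\log N$. Define
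$$\ell_{ij}(z,w):=\Big\lceil\Big(\log\frac{\mathrm d\pi_{ij}}{\mathrm dR_{ij}^{\eta_k}}(z,w)\Big)_+\Big\rceil .$$
The negative part of this logarithm has $\pi_{ij}$-integral at most one, because $s\log(1/s)\le1$ and $R_{ij}^{\eta_k}$ has mass at most one. Hence
$$\int\ell_{ij}\,\mathrm d\pi_{ij}\le W_{ij}^2/\eta_k+L\le2L/\varepsilon,\tag{8}$$
and $\pi_{ij}(\ell_{ij}>\ell_{\max})\le\varepsilon^8$. Let $\pi_{ij}'$ be $\pi_{ij}$ conditioned on the intersection of $\{\ell_{ij}\le\ell_{\max}\}$ with a ball. We choose the ball so large that $\pi_{ij}'\le(1+3\varepsilon^8)\pi_{ij}$.

Consider an edge with endpoint types $(i,z)$ and $(j,w)$. If the pair is good and the class of the edge is $t=(i,j,k_{ij},\ell_{ij}(z,w))$, we set
$$\xi_e:=p_{ij}\frac{\mathrm d\pi'_{ij}}{\mathrm d\Lambda_t}(z,w)\le2e^{-L}\le2N^{-10}.$$
All other edges have weight zero. Then $\sum_t\xi\,\Lambda_t=\pi':=\sum_{\rm good}p_{ij}\,\delta_{(i,j)}\otimes\pi'_{ij}$. By (5) and the variance bound following it, (a) holds up to factors that tend to one in probability. Likewise, by (8) and $\sum_{\rm good} p_{ij}k_{ij}\le2$, the cost $\frac1n\sum_e\xi_ec_e$ converges in probability to a number at most
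$$(1+3\varepsilon^8)\sum_{\rm good}p_{ij}(W_{ij}^2+3\varepsilon k_{ij})<\sum_{\rm good}p_{ij}W_{ij}^2+7\varepsilon.\tag{9}$$

Given the type of $v$, the load $b(v)$ is a sum of $n$ independent contributions. Its mean $\bar b(v)$ is the density of the corresponding marginal of $\pi'$ with respect to $\hat\mu$ or $\hat\nu$. Its variance is at most $2N^{-10}\bar b(v)+\mathcal O(1/n)$. Thus $\|b-\bar b\|\le N^{-4}/2$ with probability at least $1-16N^{-2}-o(1)$. Furthermore, $0\le\bar b\le1+3\varepsilon^8$, and on each side $\bar b$ has mean in $[1-\varepsilon^8,1]$. It follows that $\int(\bar b-1)^2\,\mathrm d(\hat\mu+\hat\nu)\le8\varepsilon^8$, so $\|\bar b-1\|\le3\varepsilon^4$ with probability $1-o(1)$.

Finally, rescale the weights of each good pair so that (a) holds exactly. This changes the cost and the loads by factors $1+o(1)$. Now (b) follows from (7) and (9), and (c) follows from $\|b-\bar b\|\le N^{-4}$. ☐

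### 4.3 The Threshold Test

Let $E'$ be a set of edges without heavy endpoints. We draw fresh priorities and run the recursion of Section 2.3 in $E'$, aborting it after $2\Delta^2N^{12}$ calls. The edges whose recursion ends in time with "yes" form the *local matching* $M$ of $E'$. It is a subset of the greedy maximal matching.

Since $|E'|\le\Delta n$, Theorem 2.1 shows that the expected number of aborted edges is at most $N^{-12}n$. With probability at least $1-N^{-8}$, there are at most $N^{-4}n$ of them. The endpoints of a maximal matching cover all edges, so in this case
$$E'\text{ has a vertex cover of size at most }2|M|+2N^{-4}n.\tag{10}$$

Algorithm 1 searches for a potential as in Lemma 4.3. The vertex part $f$ is reset in every phase, and only the vector $u$ is carried over. The length of a phase depends on neither $K$ nor $d$, which is what will keep the runtime polynomial.

---

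**Algorithm 1** Threshold test on $G_n$

Set $u:=u^\circ$ and $T:=576\,\varepsilon^{-4}$. Repeat the following *phase* $N^5$ times.

1. Set $f:=0$ and $\bar s:=0$.
2. Repeat the following *round* $T$ times. Use the first of the cases A–D that applies.
   - **A.** If $u_i+u_j>D_{ij}^2+1$ for some pair, set $g:=0$ and $s:=\mathbf e_i+\mathbf e_j$.
   - **B.** Estimate $\operatorname{val}(u,f)$ up to $\varepsilon$. If the estimate is below $1-4\varepsilon$, set $g:=-1$ and $s:=-\omega$.
   - **C.** For each $\tau\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\tau\le2N$, let $M_\tau$ be the local matching of the edges that have no heavy endpoint and satisfy $\operatorname{viol}_e(u,f)>\tau$. Compute an estimate $\hat m_\tau$ of $|M_\tau|/n$ up to $N^{-4}$. If $\hat m_\tau\ge\varepsilon^2/\tau^2$ for some $\tau$, let $g$ equal $\hat m_\tau^{-1/2}$ on the vertices of this $M_\tau$ and zero elsewhere, and set $s_h:=\langle g,1_{\{\text{label}=h\}}\rangle$.
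   - **D.** Otherwise, **return** "large".

   Compute an estimate $\hat s$ with $|\hat s-s|\le N^{-3}$. Update $f:=f-\frac\varepsilon{16}g$ and $\bar s:=\bar s+\hat s/T$.
3. Update $u:=u-\frac\varepsilon{72}\bar s$.

If all phases are completed, **return** "small".

---

All estimated quantities are averages over vertices, apart from the known term $\omega\cdot u$. The averaged functions are bounded by $N^2$, since $|g|\le2N/\varepsilon$. By Hoeffding's inequality, $N^{\mathcal O(1)}$ uniformly sampled vertices per estimate make all estimates accurate with probability at least $1-1/N$. At most $N^7$ local matchings are used, so all of them satisfy (10) with probability at least $1-1/N$.

**Lemma 4.5.** *With probability at least $1-4/N-o(1)$, Algorithm 1 answers "large" if $\mathrm W\ge1$ and "small" if $\mathrm W^2\le1-400\varepsilon$.*

*Proof.* We may assume that all estimates are accurate, that (6) and (10) hold, and that the certificate of Lemma 4.3 or Lemma 4.4 exists. Every threshold satisfies $\varepsilon^2/\tau^2\ge N^{-3}$. In case C, the ratio $|M_\tau|/(n\hat m_\tau)$ therefore lies in $[0.9,1.1]$. Consequently, $\|g\|\le2$ and $|s|\le2$ in all three update cases.

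*Suppose that $\mathrm W\ge1$.* We claim that every completed round satisfies
$$\langle g,f-f^*\rangle+s\cdot(u-u^*)\ge\varepsilon/2,\tag{11}$$
where $f$ is taken before the update. In case A, the left-hand side exceeds one. In case B, it equals $\operatorname{val}(u^*,f^*)-\operatorname{val}(u,f)\ge\varepsilon$. In case C, it equals
$$\frac1{n\sqrt{\hat m_\tau}}\sum_{e\in M_\tau}\big(\operatorname{viol}_e(u,f)-\operatorname{viol}_e(u^*,f^*)\big)\ge\frac{0.9\,\tau\hat m_\tau-N^{-4}}{\sqrt{\hat m_\tau}}\ge0.8\,\tau\sqrt{\hat m_\tau}\ge0.8\,\varepsilon,$$
where we used $\tau\hat m_\tau\ge\varepsilon^2/\tau\ge N^{-2}$. This proves (11).

Expanding $\|f-\frac\varepsilon{16}g-f^*\|^2$ and summing over the rounds of a completed phase, we obtain
$$\sum_{\text{rounds}}\langle g,f-f^*\rangle\le\frac8\varepsilon\|f^*\|^2+\frac{\varepsilon T}8\le\frac{\varepsilon T}4 .$$
By (11), the average of $s\cdot(u-u^*)$ over the phase is at least $\varepsilon/4$. As long as $|u-u^*|\le N^2$, it follows that $\bar s\cdot(u-u^*)\ge\varepsilon/4-1/N\ge\varepsilon/8$. Since $|\bar s|\le3$, step 3 then decreases $|u-u^*|^2$ by at least $\varepsilon^2/576$. The initial value is at most $N^4$, so at most $576N^4\varepsilon^{-2}<N^5$ phases can be completed. The answer is "large".

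*Suppose that $\mathrm W^2\le1-400\varepsilon$,* and that case D is reached at some $(u,f)$. Then $\operatorname{val}(u,f)\ge1-5\varepsilon$, and $u_i+u_j\le D_{ij}^2+1$ for all pairs. Since $g\ge-1$ and $\|g\|\le2$ in each round, we have $f\le36\varepsilon^{-3}$ and $\|f\|\le72\varepsilon^{-3}$. In particular, all violations are at most $2N$.

Fix a threshold $\tau$. As case C does not apply, (6) and (10) show that all edges with violation above $\tau$ are covered by a vertex set $U_\tau$ with
$$|U_\tau|/n\le2\varepsilon^2/\tau^2+5N^{-4}\le3\varepsilon^2/\tau^2 .$$
By Lemma 4.4(c), the total weight of these edges, divided by $n$, is at most
$$\langle b,1_{U_\tau}\rangle\le2|U_\tau|/n+\sqrt2\,N^{-4}\le7\varepsilon^2/\tau^2.$$
Every violation above $\varepsilon$ lies in $(\tau,2\tau]$ for some threshold $\tau$. Hence
$$\frac1n\sum_e\xi_e\operatorname{viol}_e(u,f)\le\varepsilon+\sum_\tau2\tau\cdot\frac{7\varepsilon^2}{\tau^2}\le29\varepsilon .$$
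Using $\omega\cdot u=\sum p_{ij}(u_i+u_j)$ and Lemma 4.4, we conclude that
$$\begin{aligned}\operatorname{val}(u,f)&=\frac1n\sum_e\xi_e\big(c_e+\operatorname{viol}_e(u,f)\big)+\sum_{\rm bad}p_{ij}(u_i+u_j)+\langle f,1-b\rangle\\&\le\mathrm W^2+14\varepsilon+29\varepsilon+288\varepsilon\le1-69\varepsilon .\end{aligned}$$
This contradicts $\operatorname{val}(u,f)\ge1-5\varepsilon$, so the answer is "small". ☐

### 4.4 Implementation and Runtime

We implement Algorithm 1 using two kinds of *queries*:

1. Return a uniformly random left or right vertex, with its label.
2. For a vertex returned earlier, either report that it is heavy, or list its edges in random order, with their classes and endpoints.

Vertices are named in the order of their discovery, and the number $n$ is never used.

We do not store $f$ or the matchings. We store only the scalars chosen in each round, and each priority once it has been drawn. Let $a_r$ bound the number of steps and queries needed to evaluate $f$ at one vertex after $r$ rounds of the current phase. To decide whether a vertex belongs to a local matching of round $r+1$, we run at most $\Delta$ truncated recursions. Each of their calls needs $\mathcal O(\Delta)$ queries and evaluations of the previous $f$. Therefore,
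$$a_{r+1}\le(\Delta N)^{\mathcal O(1)}(1+a_r).$$
The whole algorithm makes $N^{\mathcal O(1)}$ evaluations at sampled vertices. Its worst-case number of steps and queries, including bookkeeping, is thus
$$(\Delta N)^{\mathcal O(T)}=N^{\mathcal O(\varepsilon^{-13})}.\tag{12}$$

It remains to answer the queries without constructing $G_n$. We use the following *forest oracle*. A query of the first kind creates a new root with type drawn from $\hat\mu$ or $\hat\nu$. When the edges of a left vertex of type $x$ are first requested, the oracle draws, for each class $t$, a Poisson process with intensity $\kappa_t(x,y)\,\hat\nu(\mathrm dy)$. Each point becomes a new vertex of type $y$, attached by an edge of class $t$. These edges and the edge to the parent, if there is one, form the edge list. Right vertices are treated symmetrically.

**Lemma 4.6.** *For an algorithm making a bounded number of queries, the law of the output on $G_n$ converges in total variation to its law under the forest oracle. After $d^3N^{\mathcal O(1)}$ preprocessing operations, the forest oracle answers a query with $d^2(\Delta N)^{\mathcal O(1)}$ operations.*

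*Proof.* By Theorem 3.3, each nonzero intensity $\kappa_t(x,y)\hat\nu(\mathrm dy)$ is a finite multiple of a Gaussian. Its covariance depends only on $t$, and its mass and mean are explicit functions of $x$. The required matrix factorizations are computed in advance. We generate points one at a time using exponential waiting times, and report "heavy" as soon as the degree exceeds $\Delta$. This gives the operation count.

For the convergence, let both oracles record the types of all discovered vertices and all edges at queried vertices, including heavy ones. Fix a finite history of the forest oracle, and condition on the same history in $G_n$. Put $\kappa:=\sum_t\kappa_t$. The undiscovered right vertices have independent types with law proportional to
$$\exp\Big(-\frac1n\sum_{x'}\kappa(x',y)\Big)\hat\nu(\mathrm dy),$$
where $x'$ runs through the types of the left vertices whose edges have been requested. This law converges to $\hat\nu$ in total variation, and the same holds on the left. A uniformly random vertex is undiscovered with probability $1-o(1)$. This settles queries of the first kind.

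Now request the edges of a left vertex of type $x$ for the first time. An unrecorded edge to a discovered vertex exists with probability $\mathcal O(1/n)$. The $n-\mathcal O(1)$ undiscovered right vertices attach independently. Since $\kappa(x,\cdot)\in L^1(\hat\nu)$, dominated convergence gives two facts about each of them. It attaches by several edges with probability $o(1/n)$. Moreover, $n$ times the sub-probability law of attaching by a single edge of class $t$ with type $y$ converges in total variation to $\kappa_t(x,y)\hat\nu(\mathrm dy)$. By the Poisson limit theorem, the law of the new edges and types converges in total variation to that of the forest oracle. Induction over the queries, with dominated convergence over the histories, proves the claim. ☐

*Proof of Proposition 4.2.* Run Algorithm 1 with the forest oracle. By Lemmas 4.5 and 4.6, the answer is correct with probability at least $1-4/N\ge3/4$. The runtime follows from (12) and Lemma 4.6. ☐

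*Proof of Theorem 4.1.* Compute MW. If $\sigma=0$, return it. Otherwise, consider the grid
$$r_a:=(1+\varepsilon)^a\max\{\varepsilon\sigma,\ \mathrm{MW}-3\sigma\sqrt{\log K}\},\qquad a=0,1,\dots,$$
up to the first point exceeding MW. Since $\mathrm{MW}/r_0\le1+3\varepsilon^{-1}\sqrt{\log K}$, there are $\mathcal O(\varepsilon^{-1}\log(K/\varepsilon))$ points. For each of them, scale space by $1/r_a$. The scaled mixtures satisfy the assumption of Proposition 4.2. By majority votes over repeated runs, all tests are simultaneously correct with probability at least $2/3$.

Return the first $r_a$ with answer "small", or the last grid point if there is none. In either case, $\widehat{\mathrm W}>\mathrm W$. If $a=0$, then $\widehat{\mathrm W}\le\max\{\varepsilon\sigma,\mathrm W\}$ by Theorem 3.2. If $a>0$, the answer at $r_{a-1}$ was "large", so
$$\widehat{\mathrm W}\le(1+\varepsilon)(1-400\varepsilon)^{-1/2}\,\mathrm W\le(1+1000\varepsilon)\,\mathrm W .$$
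For a prescribed accuracy $\varepsilon\in(0,1)$, we run this procedure with the parameter $1/\lceil1000/\varepsilon\rceil$. ☐

## 5 Hardness of Multiplicative Approximation

Theorem 4.1 is a $(1+\varepsilon)$-approximation whenever $\mathrm W\ge\varepsilon\sigma$. Some restriction of this kind is necessary, because very small distances are determined by the far tails of the mixtures.

**Theorem 5.1.** *There is $c>0$ such that it is NP-hard to approximate $\mathrm W$ within the factor $2^{B^c}$, where $B$ is the bit length of the input. This holds for GMMs with rational parameters and positive definite, diagonal covariances.*

*Proof.* Take a 3-CNF formula with $d$ variables and $m$ clauses, each containing three distinct variables. We may assume that $d+m$ is large. Encode the signs of the $l$th clause by $s_l\in\{0,\pm1\}^d$. An assignment $x\in\{\pm1\}^d$ has $s_l\cdot x\ge-1$ if it satisfies this clause, and $s_l\cdot x=-3$ otherwise. Let $\phi$ be the density of $\gamma$, let $S:=(d+m)^2$, and consider
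$$\phi(x)\Big(\sum_{r=1}^de^{S(3-4x_r^2)}+\sum_{l=1}^me^{-S(s_l\cdot x+2)}\Big).$$
Each summand is a multiple of a Gaussian density. In the first sum, the mean is zero, one variance equals $1/(1+8S)$, the others equal one, and the mass is $e^{3S}/\sqrt{1+8S}$. In the second sum, the mean is $-Ss_l$, the covariance is $\boldsymbol I_d$, and the mass is $e^{3S^2/2-2S}$. We multiply each mass by a factor in $[1,2]$ to make it a rational number with $\mathcal O(S^2)$ bits, and call the resulting function $\varrho$. With $A:=1+\int\varrho$, let $\mu$ and $\nu$ have the densities
$$\frac{\varrho+\phi}A\qquad\text{and}\qquad\frac{\varrho+\phi(\cdot-\mathbf e_1)}A .$$
These GMMs are computable in polynomial time, and $B\le S^{\mathcal O(1)}$.

*Suppose that the formula is unsatisfiable.* Let $x\in\mathbb R^d$. If some $|x_r|\le0.8$, then $3-4x_r^2\ge0.4$. Otherwise, the signs of $x$ violate some clause, and for this clause $s_l\cdot x+2\le-0.4$. Hence $\varrho\ge e^{0.4S}\phi$ everywhere. The vector field $V(x):=\mathbf e_1\int_0^1\phi(x-t\mathbf e_1)\,\mathrm dt$ satisfies $\operatorname{div}V=\phi-\phi(\cdot-\mathbf e_1)$. Thus the linear interpolation from $\mu$ to $\nu$ solves the continuity equation with flux $V/A$, and its density is at least $\varrho/A$. The Benamou–Brenier formula (Ambrosio et al., 2008, Ch. 8) and Jensen's inequality give
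$$A\,\mathrm W^2\le\int\frac{|V|^2}\varrho\,\mathrm dx\le e^{-0.4S}\int_0^1\!\!\int\frac{\phi(x-t\mathbf e_1)^2}{\phi(x)}\,\mathrm dx\,\mathrm dt\le e^{1-0.4S}.$$

*Suppose that $x^\circ\in\{\pm1\}^d$ satisfies the formula.* On the cube $U:=x^\circ+[-0.1,0.1]^d$, all exponents in the two sums are negative. Therefore $\mu(U)+\nu(U)\le(4d+4m+2)/A$. The ratio $\phi(x-\mathbf e_1)/\phi(x)=e^{x_1-1/2}$ is either at least $e^{0.4}$ on all of $U$, or at most $e^{-1.4}$ on all of $U$. For the 1-Lipschitz function $F:=\operatorname{dist}(\cdot,\mathbb R^d\setminus U)$, it follows that
$$A\,\Big|\int F\,\mathrm d(\mu-\nu)\Big|\ge e^{-C_0d}$$
with an absolute constant $C_0$. On the other hand, $|F(x)-F(y)|\le|x-y|\,1_{\{x\in U\text{ or }y\in U\}}$. Integrating against an optimal plan and applying the Cauchy–Schwarz inequality, we get $|\int F\,\mathrm d(\mu-\nu)|\le\mathrm W\,(\mu(U)+\nu(U))^{1/2}$. Hence
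$$A\,\mathrm W^2\ge\frac{e^{-2C_0d}}{4d+4m+2}.$$

For large $d+m$, the two explicit bounds on $\mathrm W$ differ by a factor of at least $e^{S/10}$. Since $B\le S^{\mathcal O(1)}$, an approximation within $2^{B^c}$ decides satisfiability if $c$ is small enough. ☐

## 6 Conclusion

The difficulty of approximating the Wasserstein distance between Gaussian mixtures depends on its size relative to $\sigma$. Above $3\varepsilon^{-1}\sigma\sqrt{\log K}$, the MW distance is already a $(1+\varepsilon)$-approximation. Above $\varepsilon\sigma$, such an approximation can be computed in polynomial time for each fixed $\varepsilon$. Without any lower bound on the distance, the problem is NP-hard. Neither threshold depends on the dimension.

Several questions remain open. We do not know whether the runtime can be made polynomial in $1/\varepsilon$, or whether relative accuracy is possible down to $\mathrm W\ge\delta\sigma$ in time polynomial in $1/\delta$. Our algorithm returns the distance only, and it would be useful to sample from a nearly optimal plan as well. Finally, the reference measure of Corollary 3.4 is an explicit Gaussian mixture, so it may be a useful starting point for practical Sinkhorn-type methods.
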